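\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A short proof of the complexity estimates for composite saddle-point problems with one low-dimensional group of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of the oracle complexity estimates of Gladin, Kuruzov, Pasechnyuk, Stonyakin, Alkousa and Gasnikov for strongly convex-concave composite saddle-point problems in which one variable has small dimension. The proof uses two elementary lemmas and the minimax theorem. The gradient counts of the smooth terms are separated by a single loop, in which every term runs the usual accelerated method on its own time grid. The small variable is handled by central cuts of inscribed ellipsoids in a space with one extra coordinate. No restarts or function values are needed, and the product of two logarithms in the original estimates becomes one logarithm.

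Bibliography: 18 titles.
\end{abstract}

\section{Introduction}

This paper concerns the saddle-point problem
\begin{equation}\label{problem}
 \min_{x\in Q}\max_{y\in\R^m}\bigl\{\Phi(x,y):=r(x)+F(x,y)-h(y)\bigr\},\qquad Q\subset\R^n,
\end{equation}
where $n$ is small and $m$ is large. No smoothness in $x$ is assumed. The gradient $\nabla_yF$ is $L_{yy}$-Lipschitz in $y$, and $h$ is $\mu_y$-strongly convex. The main result of \cite{source} (Theorem~2 there) states that an $\varepsilon$-solution can be found with $O(n\ln\frac n\varepsilon)$ evaluations of $\nabla_xF$ and $\nabla r$, and with
\begin{equation}\label{old}
 O\Bigl(n\sqrt{\frac{L_{yy}}{\mu_y}}\,\ln\frac n\varepsilon\,\ln\frac1\varepsilon\Bigr)
\end{equation}
evaluations of $\nabla_yF$. The term $h$ costs either the same number of proximal steps or, if $\nabla h$ is $L_h$-Lipschitz, the number \eqref{old} of gradients with $L_h$ in place of $L_{yy}$. As usual, $L_{yy}/\mu_y$ is read as $\max\{1,L_{yy}/\mu_y\}$ in such estimates.

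The proof in \cite{source} assembles three results proved elsewhere. These are Vaidya's volumetric method \cite{vaidya}, its extension to inexact subgradients \cite{mixed}, and a restarted accelerated method \cite{meta}, which for smooth $h$ is applied inside itself. The shortest route we know through the literature replaces the first two by the centre-of-gravity method. That method rests on Gr\"unbaum's inequality \cite{grunbaum}, and through it on the Brunn--Minkowski inequality. The third can be replaced by gradient sliding; see \cite{lan}, \cite{kovalev} and \cite[Lemma~A.4]{podlipnova}. Each of these sliding methods nests one accelerated loop in another and is then restarted.

The closest recent work is that of Fomin and Gasnikov \cite{fomin}. By reusing information between inner problems, they remove the second logarithm and also improve the dependence on $n$ (Table~\ref{table}). Their method works in epochs and uses centres of gravity and function values. Their theorem assumes bounded subgradients in the small variable and one smooth function of the large variable, so it does not give the estimates for $h$.

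\begin{table}[ht]
\centering
\caption{Orders of the numbers of oracle calls. Here $\kappa=L_{yy}/\mu_y$, except in the second row, where $\kappa$ is the condition number of $\Phi(x,\cdot)$ and an initialization cost is omitted.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Calls in $x$ & Calls in $y$ & Separate count for $h$\\ \hline
\cite{source} & $n\ln\frac n\varepsilon$ & $n\sqrt\kappa\ln\frac n\varepsilon\ln\frac1\varepsilon$ & yes\\ \hline
\cite{fomin} & $n\ln\frac1\varepsilon$ & $(n+\sqrt{n\kappa})\ln\frac1\varepsilon$ & no\\ \hline
Theorem~\ref{main} & $n\ln\frac1\varepsilon$ & $n\sqrt\kappa\ln\frac1\varepsilon$ & yes\\ \hline
\end{tabular}
\end{table}

We prove the whole theorem of \cite{source} without any of these results. The simplification comes from two devices.

The first removes the nested loops from sliding. We read the usual proof for the accelerated gradient method, in the form of \cite{auslender}, as an inequality along an arbitrary path on $(0,1]$. Each smooth term gives such an inequality on its own grid, and we add them. Giving each term its own proximal centre is an idea of the recursive method of \cite{kovalev}, and updates at several rates also appear in \cite{zhang}. We have not seen the version with a common path and unrelated grids.

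The second removes restarts and epochs. We treat the error allowed in a cut as an extra coordinate, and choose the inscribed ellipsoid that maximizes its mean radius times the height of its centre. One inner run of fixed length per cut is then enough. The geometric lemma behind this is a form of the inequality of Tarasov, Khachiyan and Erlikh \cite{tke} (see also \cite{khachiyan}), and we claim no novelty for it. Our averaging of earlier points is an accuracy certificate in the sense of \cite{nor,certificates}. Tying the inner accuracy to the current gap is familiar from level methods \cite{oliveira} and is tested in \cite{fomin}. A level coordinate also enters the potential of the cutting-plane method of \cite{obozov}.

In \S\ref{s:problem} we state the result. The two lemmas are formulated in \S\ref{s:ellipsoids} and \S\ref{s:inner}, and the theorem is derived from them in \S\ref{s:proof}. The proofs of the lemmas are in the appendices.

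\section{Main results}

\subsection{Statement of the problem and complexity estimates}\label{s:problem}

All norms are Euclidean. A \emph{convex body} is a compact convex set with nonempty interior. We work under the hypotheses of \cite[Theorem~2]{source}.

\begin{assumption}\label{assumption}
The set $Q$ is a convex body. The functions $r$, $F$ and $h$ are continuous, $r$ is convex, $F$ is convex in $x$ and concave in $y$, and $h$ is $\mu_y$-strongly convex. The function $\Phi(\cdot,y)$ is $\mu_x$-strongly convex for every $y$, and $\nabla_yF(x,\cdot)$ is $L_{yy}$-Lipschitz for every $x\in Q$. Here $\mu_x,\mu_y>0$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] the proximal problem $\min_y\{h(y)+\ip{c_1}{y}+c_2\|y\|^2\}$ can be solved for all $c_1\in\R^m$ and $c_2>0$;
\item[(b)] $\nabla h$ is $L_h$-Lipschitz.
\end{itemize}
\end{assumption}

The symbols $\nabla r$ and $\nabla_xF$ denote arbitrary subgradients. Let $(x_*,y_*)$ be the saddle point of \eqref{problem}. Put $g(x)=\max_y\Phi(x,y)$ and $g_*=g(x_*)$, and let $y(x)$ be the maximizer, so that $y(x_*)=y_*$. Strong concavity and the saddle-point property give
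\begin{equation}\label{basic}
 \frac{\mu_y}2\|y-y(x)\|^2\le g(x)-\Phi(x,y),\qquad \Phi(x,y_*)\ge g_*
\end{equation}
for all $x\in Q$ and $y\in\R^m$.

\begin{definition}
A pair $(x,y)\in Q\times\R^m$ is an \emph{$\varepsilon$-solution} of \eqref{problem} if $\|x-x_*\|\le\varepsilon$ and $\|y-y_*\|\le\varepsilon$.
\end{definition}

We measure the error by the convex function
\[
 \Delta(x,y)=g(x)-g_*+\mu_y\|y-y_*\|^2 .
\]
Fix a starting pair $z_0=(x_0,y_0)\in Q\times\R^m$ and a number $B>0$ such that
\begin{equation}\label{B}
 \max_Qg-g_*+\mu_y\|y_0-y_*\|^2\le B .
\end{equation}
Bounds on the variation of $g$ and on the initial distance in $y$ are also what sets the iteration counts in \cite{source}. As there, they appear only under the logarithm.

\begin{theorem}\label{main}
Under Assumption~\ref{assumption}, after $N$ iterations Algorithm~\ref{outer} below returns a pair $(\bar x,\bar y)\in Q\times\R^m$ with
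\begin{equation}\label{rate}
 \Delta(\bar x,\bar y)\le 6B\exp\Bigl(-\frac{N}{17(n+1)}\Bigr).
\end{equation}
Each iteration uses one evaluation of $\nabla_xF$ and of $\nabla r$, at most $1+7\sqrt{L_{yy}/\mu_y}$ evaluations of $\nabla_yF$, and
\begin{itemize}
\item in case {\rm(a)}, at most $1+7\sqrt{L_{yy}/\mu_y}$ solutions of the proximal problem;
\item in case {\rm(b)}, at most $1+7\sqrt{L_h/\mu_y}$ evaluations of $\nabla h$.
\end{itemize}
\end{theorem}

\begin{corollary}
All the estimates of \cite[Theorem~2]{source} hold, with both $\ln\frac n\varepsilon$ and $\ln\frac n\varepsilon\ln\frac1\varepsilon$ replaced by $\ln\frac1\varepsilon$.
\end{corollary}

Indeed, $g$ is $\mu_x$-strongly convex, so $g(x)-g_*\ge\frac{\mu_x}2\|x-x_*\|^2$. The output is therefore an $\varepsilon$-solution as soon as
\[
 N\ge17(n+1)\ln\frac{6B}{\min\{\mu_x/2,\mu_y\}\,\varepsilon^2}.
\]
The criterion $g(\bar x)-g_*\le\varepsilon$, also used in \cite{source}, is met for $N\ge17(n+1)\ln(6B/\varepsilon)$.

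\subsection{Inscribed ellipsoids for the low-dimensional subproblem}\label{s:ellipsoids}

An \emph{ellipsoid} in $\R^d$ is a set $c+A\Ball$, where $\Ball$ is the closed unit ball and $A$ is symmetric and positive definite. We write $|E|$ for the volume of $E$.

\begin{lemma}[cf.\ \cite{tke,khachiyan}]\label{ellipsoids}
Let a convex body $K\subset\R^d$ contain ellipsoids $E$ and $E'$, and suppose that the centre of $E$ is not an interior point of $E'$. Then $K$ contains an ellipsoid $E''$, centred at the midpoint of their centres, with
\[
 |E''|^2\ge\tfrac98\,|E|\,|E'| .
\]
\end{lemma}

\subsection{A single-loop accelerated method for the high-dimensional subproblem}\label{s:inner}

Let $U=\psi+f_1+\dots+f_q$, where all the terms are finite convex functions on $\R^m$ and $\nabla f_i$ is $L_i$-Lipschitz. Fix a starting point $\bar y$ and a number $H>0$. The method builds a piecewise constant path $\zeta\colon(0,1]\to\R^m$ and returns its mean.

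Each $f_i$ has its own grid, with $N_i=\lfloor2\sqrt{L_i/H}\rfloor+1$ intervals. Omitting the index $i$ from the grid data, put
\[
 s_j=(j/N_i)^2,\qquad I_j=(s_{j-1},s_j],\qquad a_j=s_j-s_{j-1}\qquad(1\le j\le N_i),
\]
where $s_0=0$. Let $v_j$ be the mean of $\zeta$ over $I_j$, let $u_j$ be its mean over $(0,s_j]$, and put $u_0=v_0=\bar y$. For $s\in I_j$ the term $f_i$ is replaced by the model
\begin{equation}\label{model}
 m_i(s,y)=\ip{\nabla f_i(w_j)}{y}+\frac H{2a_j}\|y-v_{j-1}\|^2,\qquad
 w_j=\frac{s_{j-1}u_{j-1}+a_jv_{j-1}}{s_j}.
\end{equation}
This model costs one gradient, and it depends only on the part of the path that precedes $I_j$.

\begin{algorithm}\label{inner}
Superimpose the $q$ grids. On each of the resulting intervals, from left to right, set
\[
 \zeta(s)=\argmin_{y\in\R^m}\Bigl\{\psi(y)+\sum_{i=1}^qm_i(s,y)\Bigr\}.
\]
Return $y^+=\int_0^1\zeta(s)\,ds$.
\end{algorithm}

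On each such interval the models are already known and do not depend on $s$. The algorithm thus uses $N_i$ gradients of $f_i$ and solves at most $N_1+\dots+N_q$ proximal problems for $\psi$.

\begin{lemma}\label{sliding}
The output of Algorithm~\ref{inner} satisfies
\[
 U(y^+)-U(y)\le\frac{qH}2\|y-\bar y\|^2\qquad\text{for all }y\in\R^m .
\]
\end{lemma}

For a given $x\in Q$ we apply this to $U=h-F(x,\cdot)$, with $H=\mu_y/12$ and $f_1=-F(x,\cdot)$. In case (a) we take $q=1$ and $\psi=h$. In case (b) we take $q=2$, $f_2=h$ and $\psi=0$, so that the minimization is explicit. Then $N_i\le1+7\sqrt{L_i/\mu_y}$, and Lemma~\ref{sliding} with $y=y(x)$ gives
\begin{equation}\label{run}
 g(x)-\Phi(x,y^+)\le\frac{\mu_y}{12}\|y(x)-\bar y\|^2 .
\end{equation}
We call this computation an \emph{inner run at $x$ from $\bar y$}.

\subsection{The algorithm for the saddle-point problem and derivation of the estimates}\label{s:proof}

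Put $d=n+1$ and write the points of $\R^d$ as $(x,t)$. We call $t$ the \emph{height}. For an ellipsoid $E$ whose centre has height $t$, let
\[
 V(E)=t\,|E|^{1/d}.
\]
The algorithm stores pairs $z_i=(x_i,y_i)$ and affine functions $\ell_i$ on $Q$, beginning with $z_0$ and $\ell_0\equiv B$. For $k\ge1$ they define a localizer and its greatest height:
\[
 K_k=\Bigl\{(x,t):x\in Q,\ 0\le t\le\min_{i<k}\ell_i(x)\Bigr\},\qquad
 \tau_k=\max_{x\in Q}\min_{i<k}\ell_i(x).
\]
By the minimax theorem for a biaffine function on the product of $Q$ and a simplex, there are weights $\lambda_0,\dots,\lambda_{k-1}\ge0$ with sum $1$ such that
\begin{equation}\label{weights}
 \sum_{i<k}\lambda_i\ell_i(x)\le\tau_k\qquad\text{for all }x\in Q .
\end{equation}
With these weights put $\bar z_k=(\bar x_k,\bar y_k)=\sum_{i<k}\lambda_iz_i$.

\begin{algorithm}\label{outer}
For $k=1,\dots,N$:
\begin{enumerate}
\item Find an ellipsoid $E_k\subset K_k$ that maximizes $V$. Let $(x_k,t_k)$ be its centre.
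\item Obtain $y_k$ by one inner run at $x_k$ from $\bar y_k$.
\item Put $\ell_k(x)=t_k-\ip{\nabla r(x_k)+\nabla_xF(x_k,y_k)}{x-x_k}$.
\end{enumerate}
Return $\bar z_{N+1}$.
\end{algorithm}

The set $K_1=Q\times[0,B]$ is a convex body. If $K_k$ is a convex body, then $E_k$ exists by compactness and its centre is interior to $K_k$. In particular, the subgradients at $x_k$ exist. Since $\ell_k(x_k)=t_k$, the hyperplane $t=\ell_k(x)$ passes through this centre. Hence $K_{k+1}$ is again a convex body, and $(x_k,t_k)$ lies on its boundary. The algorithm is therefore well defined.

\begin{proof}[Proof of Theorem~\ref{main}]
The cost of an iteration was counted in \S\ref{s:inner}. It remains to prove \eqref{rate}.

\emph{Step 1: the centre is high.} Shrink $E_k$ by the factor $1/2$ towards a highest point of $K_k$. The new ellipsoid lies in $K_k$, and its value of $V$ is $\frac14(t_k+\tau_k)|E_k|^{1/d}$. This is at most $V(E_k)$, so
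\begin{equation}\label{high}
 \tau_k\le3t_k .
\end{equation}

\emph{Step 2: the height bounds the error.} We show by induction that
\begin{equation}\label{invariant}
 \Delta(z_i)\le2\ell_i(x_*),\qquad \ell_i\ge-B\ \text{ on }Q .
\end{equation}
For $i=0$ this follows from \eqref{B}. Suppose that it holds for all $i<k$. By the convexity of $\Delta$ and \eqref{weights},
\begin{equation}\label{certificate}
 \Delta(\bar z_k)\le2\sum_{i<k}\lambda_i\ell_i(x_*)\le2\tau_k .
\end{equation}
With \eqref{high} this gives $\mu_y\|\bar y_k-y_*\|^2\le6t_k$. Put $\gamma=g(x_k)-g_*\ge0$. By \eqref{basic} we also have $\mu_y\|y(x_k)-y_*\|^2\le2\gamma$. Hence \eqref{run} yields
\[
 g(x_k)-\Phi(x_k,y_k)\le\frac{\mu_y}6\bigl(\|y(x_k)-y_*\|^2+\|\bar y_k-y_*\|^2\bigr)\le\frac\gamma3+t_k .
\]
By the subgradient inequality for $\Phi(\cdot,y_k)$, for every $x\in Q$,
\[
 \ell_k(x)\ge t_k+\Phi(x_k,y_k)-\Phi(x,y_k)\ge\frac{2\gamma}3+g_*-\Phi(x,y_k).
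\]
The right-hand side is at least $g_*-g(x)\ge-B$. At $x=x_*$ it is at least $\frac{2\gamma}3+\frac{\mu_y}2\|y_k-y_*\|^2\ge\frac12\Delta(z_k)$, by \eqref{basic}. This proves \eqref{invariant} for $i=k$. Thus \eqref{invariant} and \eqref{certificate} hold for all indices.

\emph{Step 3: the height decreases geometrically.} The centre of $E_k$ is not interior to $K_{k+1}$, so Lemma~\ref{ellipsoids} applies to $E_k,E_{k+1}\subset K_k$. The centre of the resulting ellipsoid $E''$ has height $\frac12(t_k+t_{k+1})\ge\sqrt{t_kt_{k+1}}$. Therefore
\[
 V(E_k)^2\ge V(E'')^2\ge(9/8)^{1/d}\,V(E_k)V(E_{k+1}),
\]
and so $V(E_k)\le(8/9)^{(k-1)/d}\,V(E_1)$.

For a lower bound, let $(\hat x,\tau_k)$ be a highest point of $K_k$ and put $\sigma=\tau_k/(3B)\le1/3$. The homothety with centre $(\hat x,0)$ and ratio $\sigma$ maps $K_1$ into $K_k$. Indeed, for $(x,t)\in K_1$ and $i<k$, by \eqref{invariant},
\[
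 \ell_i\bigl((1-\sigma)\hat x+\sigma x\bigr)\ge\tfrac23\tau_k-\sigma B=\sigma B\ge\sigma t .
\]
This homothety multiplies $V$ by $\sigma^2$, so $V(E_k)\ge\sigma^2V(E_1)$. Comparing the two bounds, we obtain
\[
 \tau_k\le3B\,(8/9)^{(k-1)/(2d)} .
\]
Since $\ln(9/8)>2/17$, inequality \eqref{certificate} with $k=N+1$ gives \eqref{rate}.
\end{proof}

\begin{remark}[auxiliary computations]
Like the theorem of \cite{source}, Theorem~\ref{main} counts oracle calls only. Finding $E_k=c+A\Ball$ means maximizing the concave function $\ln t+\frac1d\ln\det A$ over a convex set in $O(n^2)$ variables. This problem and problem \eqref{weights} involve neither the oracles nor the dimension $m$.

They need not be solved exactly. It suffices to find $E_k$ with $V(E_k)^d$ at least $0.95$ times its maximum, and weights satisfying \eqref{weights} with $2\tau_k$ on the right. Then Step~1 gives $\tau_k\le4t_k$, and Step~2 goes through with $H=\mu_y/32$ and $\Delta(\bar z_k)\le4\tau_k$. Step~3 holds for the maximal values of $V$, with $0.95\cdot\frac98>1$ in place of $\frac98$. Only the absolute constants change.
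\end{remark}

\section{Conclusion}

The estimates of \cite{source} for problem \eqref{problem}, with a proximal or a smooth term $h$, follow from one inequality for two ellipsoids and one telescoping sum. The resulting method saves a logarithm and controls the distance to the saddle point in both variables, using no function values.

We do not claim an advantage in arithmetic cost, since finding an inscribed ellipsoid is more expensive than a step of Vaidya's method. Nor does our argument give the better dependence on $n$ that \cite{fomin} obtains for a single smooth term.

\appendix

\section{Proof of Lemma~\ref{ellipsoids}}

After an affine change of variables, $E=\Ball$ and $E'=c+A\Ball$ with $A$ symmetric and positive definite. The hypothesis says that $\|A^{-1}c\|\ge1$. We look for $E''=\frac c2+M^{1/2}\Ball$ with $\det M\ge\frac98\det A$.

Let $\{p:\ip ap\le b\}$ be any half-space containing $K$, and put $b'=b-\ip ac$. Since it contains $E$ and $E'$, we have $\|a\|\le b$ and $\|Aa\|\le b'$. It contains $E''$ provided that $\ip{Ma}a\le\frac14(b+b')^2$. Both matrices
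\[
 M_1=\tfrac14(I+A)^2,\qquad M_2=A+\tfrac14cc^\top
\]
satisfy this condition. For $M_1$ this is the triangle inequality. For $M_2$ we use a product of slacks, as in \cite{todd}:
\[
 \ip{M_2a}a=\ip{Aa}a+\tfrac14\ip ac^2\le bb'+\tfrac14(b-b')^2=\tfrac14(b+b')^2 .
\]
As $K$ is the intersection of such half-spaces, either choice gives $E''\subset K$.

Let $\alpha=\alpha_1\le\dots\le\alpha_d$ be the eigenvalues of $A$. Then $\ip{A^{-1}c}c\ge\alpha\|A^{-1}c\|^2\ge\alpha$, and therefore
\[
 \frac{\det M_1}{\det A}=\prod_{j=1}^d\frac{(1+\alpha_j)^2}{4\alpha_j}\ge\frac{(1+\alpha)^2}{4\alpha},\qquad
 \frac{\det M_2}{\det A}=1+\frac{\ip{A^{-1}c}c}4\ge1+\frac\alpha4 .
\]
The first ratio is at least $9/8$ when $\alpha\le1/2$, and the second when $\alpha\ge1/2$. \qed

\section{Proof of Lemma~\ref{sliding}}

Fix $y$ and one term $f=f_i$, and let $G_i(s)$ be the gradient of $m_i(s,\cdot)$ at $\zeta(s)$. By the definitions,
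\[
 s_ju_j=s_{j-1}u_{j-1}+a_jv_j,\qquad u_j-w_j=\frac{a_j}{s_j}(v_j-v_{j-1}),\qquad
 L_ia_j^2\le\frac{4L_is_j}{N_i^2}\le Hs_j .
\]
Let $l$ be the linearization of $f$ at $w_j$. Then $l\le f\le l+\frac{L_i}2\|\cdot-w_j\|^2$, so
\begin{align*}
 s_jf(u_j)&\le s_{j-1}l(u_{j-1})+a_jl(v_j)+\tfrac H2\|v_j-v_{j-1}\|^2\\
 &\le s_{j-1}f(u_{j-1})+a_jf(y)+a_j\ip{\nabla f(w_j)}{v_j-y}+\tfrac H2\|v_j-v_{j-1}\|^2 .
\end{align*}
On $I_j$ we have $G_i=\nabla f(w_j)+\frac H{a_j}(\zeta-v_{j-1})$. The function $\zeta\mapsto\ip{\zeta-v_{j-1}}{\zeta-y}$ is convex, so by Jensen's inequality
\[
 \int_{I_j}\ip{G_i}{\zeta-y}\,ds\ge a_j\ip{\nabla f(w_j)}{v_j-y}+H\ip{v_j-v_{j-1}}{v_j-y}.
\]
The last term equals $\frac H2\bigl(\|v_j-v_{j-1}\|^2+\|v_j-y\|^2-\|v_{j-1}-y\|^2\bigr)$. Combining the two estimates gives
\[
 s_jf(u_j)-s_{j-1}f(u_{j-1})-a_jf(y)\le\int_{I_j}\ip{G_i}{\zeta-y}\,ds+\tfrac H2\bigl(\|v_{j-1}-y\|^2-\|v_j-y\|^2\bigr).
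\]
Sum over $j$. Since $s_0=0$, $s_{N_i}=1$ and $u_{N_i}=y^+$, we get
\begin{equation}\label{one}
 f_i(y^+)-f_i(y)\le\int_0^1\ip{G_i}{\zeta-y}\,ds+\frac H2\|\bar y-y\|^2 .
\end{equation}

By the choice of $\zeta(s)$, the vector $-\sum_iG_i(s)$ is a subgradient of $\psi$ at $\zeta(s)$. Hence, by Jensen's inequality again,
\[
 \psi(y^+)-\psi(y)\le\int_0^1\bigl(\psi(\zeta)-\psi(y)\bigr)\,ds\le-\sum_{i=1}^q\int_0^1\ip{G_i}{\zeta-y}\,ds .
\]
Add to this the inequalities \eqref{one} for $i=1,\dots,q$. The integrals cancel, and the lemma follows. \qed

\end{document}
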